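\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}

\title{Polynomial Acceleration of a Gradient Method with Alignment for Symmetric Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Gradient methods with alignment are much faster than steepest descent in experiments, but their known worst-case guarantees are no better.
This paper proves that one of them does accelerate.
The AOA method of Zou and Magoul\`es, with its steplength rule unchanged and sufficiently long cycles, reduces the residual by a factor $\varepsilon$ in $O(\kappa^{5/6}\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number.
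With still longer cycles, its asymptotic convergence factor is at most $\exp(-\kappa^{-0.69})$ for large $\kappa$.
Both bounds hold in every dimension, for every spectrum and for every starting point.
The proof shows that the short alignment steps force the method to take long steps, which in turn force longer ones.

\section{Introduction}
\label{sec:1}

Let $A\in\mathbb{R}^{N\times N}$ be symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and condition number $\kappa$.
We study the solution of
\begin{equation}
\label{eq:ls}
Ax=b
\end{equation}
by the iteration $x_{n+1}=x_n-\alpha_ng_n$, where $g_n=Ax_n-b$. The gradients satisfy
\[
g_{n+1}=(I-\alpha_nA)g_n .
\]
Steepest descent (SD) takes $\alpha_n^\text{SD}=g_n^\intercal g_n/g_n^\intercal Ag_n$.
It falls into a zigzag between two eigenvectors~\cite{Akaike} and needs order $\kappa\log(1/\varepsilon)$ iterations in the worst case.
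The Barzilai--Borwein (BB) method~\cite{BB}, which delays the SD steplength by one iteration, is far better in practice.
Its worst case is nevertheless the same.
Li and Sun~\cite{LiSun} proved the convergence factor $1-1/\kappa$, and Yang and Yuan~\cite{YangYuan} showed that the sharp value is $(\kappa-1)/(\kappa+1)$.

Methods with alignment break the zigzag by periodically inserting a block of short steps.
They include SDA~\cite{SDA}, SDC~\cite{SDC} and the Cauchy-short method~\cite{GS}, all built on SD.
Zou and Magoul\`es~\cite{ZM} showed that other basic steps can be used.
Two of their methods, MGA and MGC, use the minimal gradient step.
The third uses the asymptotically optimal (AO) step of Dai and Yang~\cite{DaiYang},
\[
\alpha_n^\text{AO}=\frac{\norm{g_n}}{\norm{Ag_n}},
\]
which on its own has the same worst-case rate as SD.
Given integers $d_1,d_2\ge1$ and $\theta\in(0,1)$, AO with alignment (AOA) is
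\begin{equation}
\label{eq:aoa}
\alpha_n^\text{AOA}=
\begin{cases}
\alpha_n^\text{AO}, & n\bmod(d_1+d_2)<d_1,\\[2pt]
\theta\alpha_n^\text{AO}, & n\bmod(d_1+d_2)=d_1,\\[2pt]
\alpha_{n-1}^\text{AOA}, & \text{otherwise}.
\end{cases}
\end{equation}
The experiments in~\cite{ZM} favor $\theta\in[0.5,0.7]$, and the reported iteration counts grow much more slowly than $\kappa$.
The theory there gives $R$-linear convergence through Dai's Property~A~\cite{Dai}, without an explicit rate.
The results for the related AO-based methods of Huang, Dai, Liu and Zhang~\cite{HDLZ} and for the recent cyclic method of Zhou, Gu and Yuan~\cite{ZGY} are also $R$-linear convergence theorems.
Superlinear results for cyclic methods, such as~\cite{Gu}, concern the limit $n\to\infty$ in a fixed dimension.

Order $\sqrt\kappa$ is attainable by conjugate gradients.
It is also attainable by gradient methods whose steps are placed on a known or estimated spectral interval, according to Chebyshev or Leja points~\cite{Young,Reichel} or the arcsine law~\cite{PZ,ZPB,AP}.
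Rule~\eqref{eq:aoa} has no such design.
It keeps no estimate of the spectrum, and it never deliberately takes a step longer than $\alpha^\text{AO}$.
The question is whether a rule of this kind can beat SD in the worst case by more than a constant factor.

We prove that it beats SD by a power of $\kappa$.
For $\theta<3/4$, AOA with $d_2\approx\kappa^{6/13}$ and $d_1\approx d_2\log^2\kappa$ needs $O(\kappa^{5/6}\log(1/\varepsilon))$ iterations.
For $d_2\ge\kappa$, the exponent in the asymptotic rate improves from $5/6$ to $0.69$.
A doubling rule removes the need to know $\kappa$.
To our knowledge, these are the first dimension-free worst-case bounds that are sublinear in $\kappa$ for a method with alignment.

The proof does not rely on a reduction of the search space.
We show that almost every AO step has an eigenvalue roughly between $1/\alpha_n$ and $2/\alpha_n$ that carries a substantial part of the gradient.
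Alignment steps damp such components.
Unless the method is already converging fast, this damping must be undone, and only longer steps can undo it.
Those steps damp smaller eigenvalues more strongly, and the argument repeats across polynomially many scales of length.

Section~\ref{sec:2} establishes the spectral properties of the AO step.
Section~\ref{sec:3} proves the growth of the steplengths.
Section~\ref{sec:4} derives the complexity bounds and shows that long cycles are necessary.
Section~\ref{sec:5} discusses what remains open.

\section{Spectral analysis of the asymptotically optimal step}
\label{sec:2}

The method is invariant under scaling, so we assume that the spectrum lies in $[1/\kappa,1]$.
Here $\kappa\ge3$ may be any upper bound on the condition number.
Every AO steplength then lies in $[1,\kappa]$.
We fix $\theta\in(0,3/4)$ and write
\[
L=\log\kappa,\qquad d=d_2,\qquad Q=d_1/d_2 .
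\]
The letters $c,C,C_0,\dots$ denote positive constants that depend only on $\theta$ and on the fixed parameters $\tau,\gamma$ introduced below.
The spectral projector of $A$ on an interval $\Delta$ is $P_\Delta$.
Following Akaike~\cite{Akaike}, we associate with a vector $g\ne0$ and a steplength $\alpha$ a random variable $X$.
It equals $\alpha\lambda_i$ with probability $(v_i^\intercal g)^2/\norm g^2$, where the $v_i$ are orthonormal eigenvectors.
The AO step is characterized by $\E X^2=1$.

The identities behind the first lemma are close to those with which Dai and Yang~\cite{DaiYang} prove that $\alpha_n^\text{AO}$ converges.
We need a quantitative form that is uniform in the spectrum.

\begin{lemma}
\label{lem:ao}
Let $g_0,g_1,\dots$ be generated by AO steps $\alpha_j$, with $g_1\ne0$.
Let $r_j=\norm{g_{j+1}}/\norm{g_j}$ and fix $\tau\in(0,1/10]$.
Then $0<r_j\le\sqrt2$, and the following statements hold.
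\begin{enumerate}[label=(\alph*)]
\item $\alpha_k\le 4\alpha_j/(3r_j^2)$ for all $k>j$.
\item There are $e_j\in[0,1]$ such that $\sum_je_j^2\le CL$ and $r_j\le1+e_j$, and such that whenever $e_j<1$,
\[
\norm{P_\Delta g_j}\ge c\norm{g_j}\qquad\text{for }\ \Delta=\left[\frac{1-\tau}{\alpha_j},\,\frac{2+e_j}{\alpha_j}\right].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_j=g_j/\norm{g_j}$ and $\beta_j=\alpha_ju_j^\intercal Au_j\in(0,1]$.
Since $r_ju_{j+1}=u_j-\alpha_jAu_j$ and $\norm{\alpha_jAu_j}=1$, we have
\begin{equation}
\label{eq:id}
r_j^2=2-2\beta_j,\qquad u_j^\intercal u_{j+1}=\frac{r_j}2,\qquad \alpha_ju_j^\intercal Au_{j+1}=-\frac{r_j}2 .
\end{equation}
With $\nu=\alpha_{j+1}/\alpha_j$, this gives $u_j^\intercal(I-\alpha_{j+1}A)u_{j+1}=r_j(1+\nu)/2$.
In particular, $r_j>0$ implies $r_{j+1}>0$.
Setting $\sigma_j=r_j^2/\alpha_j$, we obtain
\begin{equation}
\label{eq:mono}
u_j^\intercal u_{j+2}=\left(\frac{\sigma_j}{\sigma_{j+1}}\right)^{1/2}\frac{1+\nu}{2\sqrt\nu}.
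\end{equation}
The left side is at most $1$, so $\sigma_j$ is nondecreasing.

Apply the Cauchy--Schwarz inequality in the $A$-inner product to the last identity in~\eqref{eq:id}.
It gives $\sigma_j\alpha_{j+1}\le4\beta_j\beta_{j+1}\le4\beta_{j+1}$.
Also $\sigma_j\alpha_{j+1}\le r_{j+1}^2=2-2\beta_{j+1}$.
Hence $\sigma_j\alpha_{j+1}\le4/3$, and (a) follows from the monotonicity of $\sigma_j$.

For (b), let $X$ be associated with $g_j$ and $\alpha_j$.
If $\sigma_j\le\tau^2/(4\kappa)$, then $\E(1-X)^2=r_j^2\le\tau^2/4$.
Thus $|X-1|\le\tau$ with probability at least $3/4$, and we take $e_j=0$.

For the other indices, put $\eta_j^2=\frac12\log(\sigma_{j+1}/\sigma_j)$.
Since $\sigma_j\le2$, these numbers sum to at most $CL$.
Let $e_j=\min\{1,C_1\eta_j\}$ with $C_1$ large.
If $e_j=1$, there is nothing more to prove, so assume $e_j<1$ and write $\eta=\eta_j$.
By~\eqref{eq:mono},
\[
\nu=1+O(\eta),\qquad \norm{u_{j+2}-u_j}^2\le2\eta^2 .
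\]
Let $\pi(x)=(1-x)(1-\nu x)$ and $r=r_jr_{j+1}\le2$.
Then $ru_{j+2}=\pi(\alpha_jA)u_j$, and therefore
\begin{equation}
\label{eq:conc}
\E(\pi(X)-r)^2\le8\eta^2 .
\end{equation}
We have $X\le2$ with probability at least $3/4$, and $\pi\le1+O(\eta)$ on $[0,2]$.
It follows that $r\le1+O(\eta)$.
Since $r_j^2=r\,e^{-\eta^2}\nu^{-1/2}$, we get $r_j\le1+e_j$.

For $x>2+e_j$ and $C_1$ large,
\[
\pi(x)-r=1-r+\nu x\left(x-1-\nu^{-1}\right)>\tfrac12e_jx .
\]
By~\eqref{eq:conc}, the event $X>2+e_j$ contributes at most $32/C_1^2\le\tau/2$ to $\E X^2=1$.
The event $X<1-\tau$ contributes at most $1-\tau$.
Hence $1-\tau\le X\le2+e_j$ with probability at least $\tau/18$.
\end{proof}

Repeating a steplength $d$ times can increase $\norm g$ enormously.
The following weighted norms control this effect.
For $s>0$, let
\[
w_s(\lambda)=\lambda^{-1}\max\{1,s\lambda\}^{-2d},\qquad W_s(g)=\left(g^\intercal w_s(A)g\right)^{1/2},\qquad W=W_\kappa .
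\]
For any nonzero $g$ and $g'$,
\begin{equation}
\label{eq:equiv}
\left|\log\frac{W_s(g')}{W_s(g)}-\log\frac{\norm{g'}}{\norm g}\right|\le(d+1)L .
\end{equation}

\begin{lemma}
\label{lem:W}
Let $\alpha>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\norm{Ag}\le\frac32\norm g$ and $g=P_{[\lambda_0,1]}g$, then $W_s((I-\alpha A)g)\le e^{-\alpha\lambda_0/4}W_s(g)$.
\item If $\alpha\norm{Ag}\le\norm g$ and $\alpha\le s$, then $W_s((I-\alpha A)^dg)\le W_s(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(x)=w_s(x/\alpha)/w_s(1/\alpha)$.
The function $x\psi(x)$ is nonincreasing.
For $x\ge\alpha\lambda_0$, this gives
\[
\psi(x)\left[(1-x)^2-1+\tfrac12\alpha\lambda_0\right]\le x\psi(x)\left(x-\tfrac32\right)\le\tfrac32\psi\left(\tfrac32\right)\left(x-\tfrac32\right).
\]
Taking expectations and using $\E X\le3/2$ proves (a).

In (b), we have $\psi(x)\ge1/x$ for $x\le1$ and $\psi(x)=x^{-1-2d}$ for $x\ge1$.
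Thus $\psi(x)[(1-x)^{2d}-1]$ is at most $-1$ on $(0,1]$, at most $0$ on $[1,2]$, and at most $1$ on $[2,\infty)$.
It is therefore at most $x-1$ everywhere, and $\E X\le1$ proves (b).
\end{proof}

A \emph{cycle} of AOA consists of an \emph{AO phase} of $d_1$ steps, followed by an \emph{alignment phase} of $d$ steps with a common steplength $\alpha'\in[\theta,\kappa]$.
By Lemma~\ref{lem:W}, $W$ does not increase over an AO step or over a complete alignment phase.
Let
\[
\vartheta=(4\theta/3)^{1/3}<1 .
\]
We call a cycle \emph{slow} if at least half of its AO steps have $r_j\ge\vartheta$, and \emph{fast} otherwise.

\begin{lemma}
\label{lem:cycle}
Assume that $Q\ge C_0L$ with $C_0$ sufficiently large, and let $s>0$.
\begin{enumerate}[label=(\alph*)]
\item In a slow cycle, at least $d_1/2$ of the AO steps satisfy $\alpha'\le\vartheta\alpha_j$.
\item The AO phase of a fast cycle multiplies $W_s$ by at most $e^{-cd_1}$.
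\item The AO phase of any cycle multiplies $W_s$ by at most $e^{-cd_1\alpha'/\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The steplength $\alpha'/\theta$ is the next term of the AO sequence.
Lemma~\ref{lem:ao}(a) therefore gives $\alpha'\le\vartheta^3\alpha_j/r_j^2$, which proves (a).

By Lemma~\ref{lem:ao}(b), the AO phase of a fast cycle multiplies $\norm g$ by at most $\vartheta^{d_1/2}\exp(C\sqrt{d_1L})$.
Together with~\eqref{eq:equiv} and $d_1\ge C_0dL$, this proves (b).

Statement (c) follows from (b) for fast cycles, and from (a) and Lemma~\ref{lem:W}(a) for slow cycles.
\end{proof}

\section{Growth of the steplengths under alignment}
\label{sec:3}

A step $\alpha$ changes the logarithm of the component at $\lambda$ by $\log|1-\alpha\lambda|$.
We use two estimates, with $p=3/8$ and $q=1-p=5/8$:
\begin{equation}
\label{eq:two}
\log|1-x|\le-x\quad(0<x\le1),\qquad \log|1-x|\le\frac{x^p}{ep}\quad(x>0).
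\end{equation}
The value of $p$ is chosen so that $1/(ep)<0.982$.
The next lemma says that if, at most scales, the amplification by longer steps balances the damping by shorter ones, then the total steplength is large.

\begin{lemma}
\label{lem:growth}
Let $\{\alpha_j\}$ be a finite family of positive numbers, and let $S_0,\rho>0$ and $0<q'\le q$. Define
\[
S(s)=S_0+\sum_{\alpha_j\le s}\alpha_j,\qquad R(s)=\sum_{\alpha_j>s}\alpha_j^p,\qquad Z(s)=\inf_{0<a\le s}S(a)\left(\frac sa\right)^{q'} .
\]
Then, for every $s_1>1$, the set of $s\in[1,s_1]$ with $s^q(\rho+R(s))\ge Z(s)$ has $ds/s$-measure at most
\[
\frac2{q'}\log\frac{S(\infty)+\rho s_1^q}{S_0}.
\]
\end{lemma}

\begin{proof}
Put $Y(s)=s^q(\rho+R(s))$ and $F=S+Y$, and let a dot denote differentiation with respect to $\log s$.
The jumps of $S$ and $Y$ cancel, so $F$ is continuous and $\dot F=qY$.
Moreover, $F\le S(\infty)+\rho s^q$.
The function $Z$ is continuous, and $S_0\le Z\le S$.
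Outside a finite set, either $Z=S$ and $\dot Z=0$, or $Z<S$ and $\dot Z=q'Z$.

Consider the locally Lipschitz function
\[
\Psi=Z\max\{F-Z,\,Z\},
\]
which satisfies $S_0^2\le\Psi\le F^2$.
Where $F<2Z$, it equals $Z^2$ and is nondecreasing.
Almost everywhere on the set $F\ge2Z$, we have $\dot\Psi=\dot Z(F-2Z)+qZY\ge0$.

Suppose that $Y\ge Z$. Then $F\ge2Z$.
If $Z=S$, then $\dot\Psi=qZY=q\Psi$.
If $Z<S$, then
\[
\dot\Psi\ge q'Z(F-2Z+Y)\ge q'Z(F-Z)=q'\Psi .
\]
Thus $\log\Psi$ is nondecreasing and has slope at least $q'$ on the set in question.
Integration completes the proof.
\end{proof}

We can now state the central result: if AOA is not converging quickly, its steps are long on average.

\begin{theorem}
\label{thm:long}
Fix $\gamma\in(0,5/11)$. Assume that $Q\ge C_0L$ and $\max\{d^{-4/5},1/\kappa\}\le\delta\le1$.
Take a run of complete AOA cycles with nonzero gradients and with $n\ge Q^{C\log Q}d/\delta$ iterations.
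If $\log W$ decreases by at most $\delta n$ over the run, then the AO steplengths in the run sum to at least $Q^{-C}\delta^{-\gamma}n$.
\end{theorem}

\begin{proof}
Write the sum as $Gn$, so that $1/2\le G\le\kappa$.
Since $2/q=16/5<1+1/\gamma$, we can fix $\tau\le10^{-3}$ with
\begin{equation}
\label{eq:tau}
\frac2{(q-\tau)(1-6\tau)}\le1+\frac1\gamma .
\end{equation}
Fix also $e_0\in(0,1)$ with $\vartheta(1+e_0)^3\le1-e_0$.
We may assume that $\delta\le\min\{\tau,e_0\}$, since otherwise $G\ge1/2$ suffices.

\medskip\noindent\emph{Step 1: a spectral cell for each regular step.}
Apply Lemma~\ref{lem:ao} to each AO phase.
Call an AO step \emph{regular} if $e_j\le e_0$.
Each cycle has at most $CL\le d_1/10$ irregular AO steps.

Cover the spectrum by the cells $\Delta(a)=[1/a,(1+\delta)/a)$, where $a=(1+\delta)^i$ and $i\ge0$.
At most $CL/\delta$ cells meet the spectrum, and at most $C/\delta$ meet the interval of Lemma~\ref{lem:ao}(b).
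Hence each regular step $j$ has a cell $\Delta(a_j)$ such that
\begin{equation}
\label{eq:cell}
\norm{P_{\Delta(a_j)}g_j}\ge c\sqrt\delta\norm{g_j},\qquad \alpha_j\le(2+e_j)a_j,\qquad a_j<(1+3\tau)\alpha_j .
\end{equation}
Let $s_1=G/\delta\le\kappa^2$.
For $s\in[1,s_1]$, put $\bar s=(1+3\tau)s$, and call a regular step a \emph{candidate} if $a_j\le\bar s$.
Every regular step with $\alpha_j\le s$ is a candidate.

\medskip\noindent\emph{Step 2: choice of a time window.}
We need a window in which the relevant cells are visited again near the end.
We obtain it by the standard device of pigeonholing over nested time scales.

Let $K=\lceil CL\rceil$ and $H=\lceil C\log(2L)\rceil$.
A block of level $0$ consists of $\lceil1/\delta\rceil$ consecutive cycles.
A block of level $h$ consists of $K$ consecutive blocks of level $h-1$, called its children.
By the assumption on $n$, we can tile at least half of the run by blocks of level $H$.

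Choose uniformly a level $h\in\{1,\dots,H\}$, a block $B$ of that level, and a child $J$ of $B$.
Let $\mathcal I$ be the part of $B$ preceding $J$.
Write $|B|$ for the number of iterations in $B$, and $D\ge0$ for the decrease of $\log W$ over $B$.
By Markov's inequality and $K\ge1/\tau$, with probability at least $1-4\tau$ we have
\begin{equation}
\label{eq:good}
|\mathcal I|\ge\tau|B|,\qquad \sum_{\text{AO steps }j\in B}\alpha_j\le\frac{2G|B|}\tau,\qquad D\le\frac{2\delta|B|}\tau .
\end{equation}

Now fix $s\in[1,s_1]$.
For a set $U$ of iterations, let $R_U$ be the sum of $\alpha_j^p$ over its AO steps with $\alpha_j>s$.
As $U$ runs through the initial segments of $B$, the quantity $\log(R_U+\delta|B|)$ increases by at most $3L$ in total.
By the choice of $K$, with probability at least $1-\tau$,
\begin{equation}
\label{eq:mass}
R_{\mathcal I\cup J}+\delta|B|\le(1+\tau)(R_{\mathcal I}+\delta|B|).
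\end{equation}

Let $a_U$ be the largest $a_j$ among the candidates in $U$, and put
\[
\chi(U)=\log\log(e\bar s/a_U)\in[0,\log(2+2L)].
\]
If $U$ has no candidate, put $\chi(U)=1+\log(2+2L)$.
Then $\chi(J)\ge\chi(B)$.
The expectation of $\chi(J)-\chi(B)$ telescopes over the levels, and so is at most $(1+\log(2+2L))/H$.
By the choice of $H$, with probability at least $1-\tau$ we have $\chi(J)-\chi(B)\le\log(1+\tau)$.
In that case, either $B$ has no candidate, or $J$ has one and
\begin{equation}
\label{eq:stable}
a_J\le a_B\le a_J\,(e\bar s/a_J)^\tau .
\end{equation}

Define $S,R,Z$ as in Lemma~\ref{lem:growth} from the AO steplengths in $\mathcal I$, with
\[
q'=q-\tau,\qquad S_0=c_1d\cdot\#\{\text{cycles in }\mathcal I\},\qquad \rho=C_2L^2G^p\delta^q|\mathcal I| .
\]
Here $c_1=\min\{\theta,e_0\}$, and $C_2$ is large.
These objects do not depend on $s$.
We claim that whenever all the above events occur,
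\begin{equation}
\label{eq:claim}
s^q(\rho+R(s))\ge Z(s).
\end{equation}

If $B$ has no candidate, all regular steps have $\alpha_j>s$.
Then $s^qR(s)\ge s|\mathcal I|/2\ge S(s)\ge Z(s)$, and the claim holds.
In Steps 3 and 4, we assume that $J$ has a candidate.

\medskip\noindent\emph{Step 3: following the lowest cell that is still to be visited.}
Let $i_*\in J$ be a candidate with $a_{i_*}=a_J$, and let $i_0$ be the index just before $B$.
Given $i_{k-1}<i_*$, let $i_k$ be the last candidate in $(i_{k-1},i_*]$ at which $a_j$ attains its maximum over the candidates in that range.
The numbers $a_{i_k}$ strictly decrease, so the process reaches $i_*$ in at most $CL/\delta$ stages.

For $j\in(i_{k-1},i_k]$, define
\[
a_j^*=a_{i_k},\qquad \varphi_j=\sup_{\lambda\in\Delta(a_j^*)}\log|1-\alpha_j\lambda| .
\]
The sequence $a_j^*$ is nonincreasing and lies in $[a_J,a_B]$.
Every candidate $j\le i_*$ in $B$ satisfies $a_j\le a_j^*$.

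By~\eqref{eq:cell} and $r_{i_k}\le\sqrt2$,
\[
c\sqrt\delta\norm{g_{i_k+1}}\le\norm{P_{\Delta(a_{i_k})}g_{i_k}}\le\norm{g_{i_{k-1}+1}}\exp\sum_{i_{k-1}<j<i_k}\varphi_j .
\]
Let $\sum'$ run over the indices $j\in(i_0,i_*]$ other than the $i_k$.
We multiply these inequalities and use~\eqref{eq:equiv} and the monotonicity of $W$ to obtain
\[
{\sum}'\varphi_j\ge-D-(d+1)L-CL^2/\delta .
\]
Since $|B|\ge d_1/\delta$ and $\delta\ge1/d$, it follows from~\eqref{eq:good} that
\begin{equation}
\label{eq:lower}
{\sum}'\varphi_j\ge-CL^2\delta|B| .
\end{equation}

\medskip\noindent\emph{Step 4: upper bounds on $\varphi_j$.}
Put $\hat a=a_J/(1+3\tau)\le s$.
All the cells being followed lie in $[1/a_B,1/\hat a]$.
By~\eqref{eq:two}, every step satisfies
\begin{equation}
\label{eq:crude}
\varphi_j\le\min\left\{2L,\ \frac{(\alpha_j/\hat a)^p}{ep}\right\}.
\end{equation}
The AO steps fall into four classes.
\begin{itemize}
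\item If $\alpha_j\le\hat a$, then $\varphi_j\le-\alpha_j/a_B$.
By~\eqref{eq:cell}, none of the omitted indices $i_k$ is in this class.

\item The steps with $\alpha_j>s$ contribute at most $\hat a^{-p}R_{\mathcal I\cup J}/(ep)$.

\item The remaining irregular steps contribute at most $CL^2$ per cycle, and hence at most $CL\delta|B|$ in total.

\item The remaining regular steps are candidates.
For them, $\alpha_j\lambda\le(2+e_j)(1+\delta)$ on $\Delta(a_j^*)$, so $\varphi_j\le e_j+3\delta$.
Since $\alpha_j>\hat a$, \eqref{eq:good} shows that there are at most $C|B|\min\{1,G/\hat a\}$ such steps.
Also $\sum_{j\in B}e_j^2\le CL|B|/d_1\le C|B|/d$.
Using the Cauchy--Schwarz inequality, $p<1/2$ and $d^{-1/2}\le\delta^q$, we bound their total contribution by
\[
3\delta|B|+C|B|\delta^q(G/\hat a)^p .
\]
\end{itemize}

We turn to the alignment phases before $i_*$.
Call a cycle \emph{exceptional} if it is fast, or if $a_j^*$ falls by a factor larger than $1+e_0$ during it.
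By Lemma~\ref{lem:cycle}(b), there are at most $CD/d_1+CL$ exceptional cycles.
The alignment phase of each contributes at most $2dL\le-c_1d/a_B+3dL$.
The terms $3dL$ sum to at most $CL\delta|B|$.

In any other cycle, at least $d_1/2$ AO steps satisfy $\alpha'\le\vartheta\alpha_j$.
There are two cases.
\begin{itemize}
\item At least $d_1/4$ of these steps have $\alpha_j>s$.
Let $U$ be the cycle.
Then $\hat a^{-p}R_U\ge\frac14d_1\max\{1,(\alpha'/\hat a)^p\}$.
By~\eqref{eq:crude}, the alignment phase contributes at most
\[
-c_1d/a_B+8Q^{-1}\hat a^{-p}R_U .
\]

\item Otherwise, one of these steps is regular and has $\alpha_j\le s$, so it is a candidate.
On every cell followed during the alignment phase, we then have
\[
\frac\theta{a_B}\le\alpha'\lambda\le\vartheta(2+e_0)(1+\delta)(1+e_0)\le2-2e_0 .
\]
Since $a_B\ge1$, the alignment phase contributes at most $-c_1d/a_B$.
\end{itemize}

We add these bounds, discard the negative terms coming from $J$, and compare with~\eqref{eq:lower}. The result is
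\[
\frac{S(\hat a)}{a_B}\le\left(\frac1{ep}+\frac8Q\right)\hat a^{-p}R_{\mathcal I\cup J}+CL^2\delta|B|+C|B|\delta^q\left(\frac G{\hat a}\right)^p .
\]
Multiply by $\hat a^ps^q\le s$.
By~\eqref{eq:stable}, the left side becomes
\[
S(\hat a)\left(\frac s{\hat a}\right)^q\frac{\hat a}{a_B}\ge\frac{S(\hat a)(s/\hat a)^{q-\tau}}{(1+3\tau)e^\tau}\ge\frac{Z(s)}{(1+3\tau)e^\tau}.
\]
On the right side, we use~\eqref{eq:mass}, the bound $|B|\le|\mathcal I|/\tau$, and the inequality $\delta s\le G^p(\delta s)^q$, which holds because $s\le s_1$.
For $Q\ge1000$,
\[
(1+3\tau)e^\tau(1+\tau)\left(\frac1{ep}+\frac8Q\right)<1 .
\]
This proves~\eqref{eq:claim} when $C_2$ is large enough.

\medskip\noindent\emph{Step 5: conclusion.}
For each $s\in[1,s_1]$, both~\eqref{eq:good} and~\eqref{eq:claim} hold with probability at least $1-6\tau$.
By Fubini's theorem, some pair $(B,J)$ satisfies~\eqref{eq:good} and satisfies~\eqref{eq:claim} on a set of $ds/s$-measure at least $(1-6\tau)\log s_1$.
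For this pair,
\[
S_0\ge c|\mathcal I|/Q,\qquad S(\infty)+\rho s_1^q\le CL^2G|\mathcal I| .
\]
Lemma~\ref{lem:growth} and~\eqref{eq:tau} now give $G/\delta\le(CQL^2G)^{1+1/\gamma}$.
Hence $G\ge Q^{-C}\delta^{-\gamma}$.
\end{proof}

\section{Convergence analysis}
\label{sec:4}

Let $n_\varepsilon$ be the first index with $\norm{g_n}\le\varepsilon\norm{g_0}$.

\begin{theorem}
\label{thm:main}
Fix $\theta\in(0,3/4)$ and $\gamma\in(0,5/11)$.
There are constants $C_0$ and $C$, depending only on $\theta$ and $\gamma$, with the following property.
Let AOA be applied to~\eqref{eq:ls} from any starting point, where $A$ is SPD with condition number at most $\kappa$ and $\kappa\ge3$.
Assume that $Q=d_1/d_2\ge C_0\log\kappa$, and let
\[
T=Q^C\left(\kappa\,d_2^{-4\gamma/5}+\kappa^{1/(1+\gamma)}\right).
\]
Then, for all $\varepsilon\in(0,1/2]$,
\begin{equation}
\label{eq:main}
n_\varepsilon\le T\log\frac1\varepsilon+Q^{C\log Q}\,d_2^{9/5},
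\end{equation}
and $\limsup_{n\to\infty}\norm{g_n}^{1/n}\le e^{-1/T}$.
\end{theorem}

\begin{proof}
Normalize $\norm{g_0}=1$, and put
\[
\ell=\log\frac\kappa\varepsilon,\qquad \delta=\max\left\{d^{-4/5},\,\kappa^{-1/(1+\gamma)}\right\},\qquad s=\frac{C_3\kappa\ell}{d_1},
\]
where $C_3$ is large.
Let $n$ be the least multiple of $d_1+d_2$ such that
\begin{equation}
\label{eq:n}
n\ge Q^{C\log Q}\frac d\delta+\frac{\ell+(d+1)L}\delta+Q^C\delta^\gamma\kappa\ell .
\end{equation}
After enlarging the constants, $2n$ is bounded by the right side of~\eqref{eq:main}.
Suppose, for a contradiction, that $\norm{g_j}>\varepsilon$ for all $j\le2n$.

Split each gradient as $g=g^-+g^+$, where $g^-=P_{(0,1/s]}g$.
We have $\norm{g^-}\le W_s(g)$ and $W_s(g_0)\le\sqrt\kappa$.

We first show that no alignment steplength before iteration $2n$ exceeds $s$.
Suppose that $\alpha'>s$ is the first one that does, and let $g$ be the gradient at which it is computed.
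By Lemma~\ref{lem:W}, $W_s$ has not increased over the earlier cycles.
By Lemma~\ref{lem:cycle}(c),
\[
\norm{g^-}\le W_s(g)\le\sqrt\kappa\,e^{-cC_3\ell}\le\varepsilon/2 .
\]
On the other hand, $\norm{g^+}\le s\norm{Ag}\le\theta\norm g$, so $\norm{g^-}\ge\norm g/2$.
This gives $\norm g\le\varepsilon$, a contradiction.
Thus $W_s$ does not increase over any AO step or complete alignment phase before iteration $2n$.

By~\eqref{eq:equiv}, the total decrease of $\log W$ up to iteration $2n$ is at most $\ell+(d+1)L\le\delta n$.
Theorem~\ref{thm:long} therefore applies to both halves of the run.
In view of~\eqref{eq:n}, the AO steplengths in each half sum to at least $C_4\kappa\ell$, where $C_4$ may be taken as large as we wish.

Apply Lemma~\ref{lem:W}(a) with $\lambda_0=1/\kappa$ to the first half.
It shows that $\norm{g_j^-}\le W_s(g_j)\le\varepsilon/2$ at every $j\in[n,2n]$ at which a new steplength is computed.
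At these indices $\norm{g_j^+}\ge\frac34\norm{g_j}$, and so
\[
\alpha_j^\text{AO}\norm{Ag_j^+}\le\tfrac43\norm{g_j^+},\qquad \theta\alpha_j^\text{AO}\norm{Ag_j^+}\le\norm{g_j^+}.
\]
In the second half, Lemma~\ref{lem:W} therefore applies to $g^+$ itself, with the norm $W$ and with $\lambda_0=1/\min\{s,\kappa\}$.
Using $W(g_n^+)\le W(g_0)$ and~\eqref{eq:equiv}, we obtain
\[
\norm{g_{2n}^+}\le\exp\left((d+1)L-\frac{C_4}4\max\left\{\frac{d_1}{C_3},\,\ell\right\}\right)\le\frac\varepsilon2 .
\]
Hence $\norm{g_{2n}}\le\varepsilon$. This contradiction proves~\eqref{eq:main}.

Finally, each step multiplies $\norm g$ by at most $\kappa$.
Together with~\eqref{eq:equiv} and the monotonicity of $W$, this gives $\norm{g_m}\le\kappa^{3d+1}\varepsilon$ for all $m\ge n_\varepsilon$.
Letting $\varepsilon\to0$ in~\eqref{eq:main} yields the bound on the upper limit.
\end{proof}

\begin{corollary}
\label{cor}
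Fix $\theta\in(0,3/4)$, and take $d_1=d_2\lceil\log^2\kappa\rceil$.
For all sufficiently large $\kappa$, the following statements hold for every SPD system with condition number at most $\kappa$ and every starting point.
\begin{enumerate}[label=(\alph*)]
\item If $d_2=\lceil\kappa^{6/13}\rceil$, then $n_\varepsilon\le\kappa^{5/6}\log(1/\varepsilon)$ for all $\varepsilon\in(0,1/2]$.
\item If $d_2\ge\kappa$, then $\limsup_{n\to\infty}\norm{g_n}^{1/n}\le\exp(-\kappa^{-0.69})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\gamma=0.453$ and note that $Q^{C\log Q}=\kappa^{o(1)}$.
For (a), the three exponents in~\eqref{eq:main} are $1-24\gamma/65$, $1/(1+\gamma)$ and $54/65$, all smaller than $5/6$.
For (b), we have $1-4\gamma/5<1/(1+\gamma)<0.69$.
\end{proof}

\begin{remark}
No knowledge of $\kappa$ is needed.
Start with a guess $k=3$.
Run AOA with the parameters of Corollary~\ref{cor}(a) for $k$, until either the residual is halved or $\lceil k^{5/6}\rceil$ iterations have been spent.
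In the first case, restart from the new point with the same $k$.
In the second case, return to the previous starting point and double $k$.
The guess never exceeds a constant multiple of $\kappa$, so the total cost is $O(\kappa^{5/6}\log(1/\varepsilon))$.
\end{remark}

The cycle length must grow like a power of $\kappa$ in any result of this kind.
For completeness, we record a short argument.
It uses the Kakutani--Fan--Glicksberg theorem~\cite{Glicksberg}: a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{lemma}
\label{lem:lower}
Let $m=d_1+d_2$ and $\kappa>1$.
There are an SPD system with condition number $\kappa$ and a starting point for which AOA satisfies
\[
\limsup_{n\to\infty}\norm{g_n}^{1/n}\ge\exp\left(-\frac{2m}{\kappa-1}\right).
\]
\end{lemma}

\begin{proof}
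Let $\mu$ be a probability measure on $[1,\kappa]$, viewed as the normalized spectral measure of $g_0$.
If $\mu$ is not a point mass, an AO step annihilates neither end of its support.
One cycle then produces a residual polynomial $\pi_\mu$ of degree $m$ that depends continuously on $\mu$.
Its roots lie in $[1,\kappa/\theta]$.

Let $\mu_0$ be the uniform measure, and let $t\in(0,1)$.
Map $\mu$ to the set of probability measures supported on the maximizers of $|\pi_{(1-t)\mu+t\mu_0}|$ over $[1,\kappa]$.
This map has a fixed point.
As $t\to0$ along a subsequence, the fixed points converge to a measure $\mu$ and the polynomials converge to a polynomial $\pi$.
The measure $\mu$ is supported on the finitely many maximizers of $|\pi|$.
Since $\pi$ vanishes at $(\int\lambda^2d\mu)^{1/2}$, the measure $\mu$ is not a point mass, and so $\pi=\pi_\mu$.

Each cycle therefore preserves $\mu$ and multiplies $\norm g$ by $\max_{[1,\kappa]}|\pi|$.
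By the extremal property of the Chebyshev polynomial $T_m$, this factor is at least
\[
1\Big/T_m\!\left(\frac{\kappa+1}{\kappa-1}\right)\ge e^{-2m^2/(\kappa-1)} .
\]
If necessary, add the eigenvalues $1$ and $\kappa$ with zero gradient components.
\end{proof}

\section{Concluding remarks}
\label{sec:5}

With short cycles, AOA has the worst-case order of steepest descent.
With long cycles, the same steplength rule is polynomially faster on every SPD system with a given condition number bound.
The gain comes from the interaction of the two phases: the short steps create the conditions under which the AO formula itself returns long steps.

The results assume exact arithmetic, and the constants are far too large to guide the choice of parameters in practice.
They cover the recommended range of $\theta$, but the condition $d_1\ge C_0d_2\log\kappa$ excludes the choice $d_1=d_2$ used in the experiments of~\cite{ZM}.
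We do not claim that the exponents are sharp.
The best asymptotic exponent for AOA lies between the Chebyshev value $1/2$ and $11/16$, and its exact value is open.

The proof does not cover SDA, SDC, MGA or MGC.
An SD or minimal gradient zigzag can alternate a very long step with a short one, with no eigenvalue near the reciprocal of the long step.
Lemma~\ref{lem:ao}(b) then has no counterpart.
Whether those four methods also accelerate polynomially is a natural next question.

\end{document}
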